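# A Short Proof of the Approximation Bound for Constrained $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $A\in\mathbb{R}^{n\times d}$, $b\in\mathbb{R}^n$ and $p>0$, constrained $\ell_p$ regression asks for a unit vector $x$ that minimizes $\|Ax-b\|_p$. Jubran, Cohn and Feldman approximate it using a set of $n^{O(d)}$ candidates. Their main theorem says that every unit vector can be replaced by a candidate while no entry of $|Ax-b|$ grows by more than a factor of $4^{d-1}$.

We give a self-contained proof of about one page, with the same candidates, factor and running time. It rests on one identity. On a sphere, an absolute residual is a non-negative constant plus a positive multiple of the product of two distances: to its nearest minimizer and to its farthest minimizer. The factor of $4=2\cdot2$ per dimension then follows from the triangle inequality.

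## 1. Introduction

Let $A=(a_1\mid\cdots\mid a_n)^T\in\mathbb{R}^{n\times d}$ hold $n$ data points, and let $b\in\mathbb{R}^n$ hold their labels. Linear regression seeks a vector $x$ for which the *residuals*
$$f_i(x)=a_i^Tx-b_i,\qquad i=1,\dots,n,$$
are small. Fixing the length of $x$ gives the non-convex *constrained $\ell_p$ regression* problem
$$\min_{\|x\|_2=1}\|Ax-b\|_p. \tag{1}$$
Geometrically, we look for a point of the unit sphere that is close to $n$ weighted hyperplanes.

If $k$ of the rows may be outliers, one solves instead
$$\min_{\|x\|_2=1}\|\mathrm{small}(Ax-b,\,n-k)\|_p, \tag{2}$$
where $\mathrm{small}(v,s)$ keeps the $s$ entries of $v$ of least absolute value. If the labels arrive in an unknown order, one solves
$$\min_{\|x\|_2=1,\ \pi}\|Ax-b_\pi\|_p, \tag{3}$$
where $\pi$ ranges over permutations and $b_\pi=(b_{\pi(1)},\dots,b_{\pi(n)})^T$.

Jubran, Cohn and Feldman [1] approximate all three problems by approximating all the residuals at once [1, Theorem 6.5]. That theorem is the subject of this paper.

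## 2. Related Work

The only earlier proof of the theorem that we know is the one in [1]. It builds on the piecewise log-Lipschitz functions of Jubran and Feldman [2], and imports from [2] the fact that $|\sin\alpha-b|$ is such a function. This gives an estimate on the circle, which is lifted to higher dimensions by a reduction to the plane and then iterated.

We keep the outer plan of that proof. Moving to the closest minimizer of any of the functions is the idea of [2], and repeating the move on a smaller sphere is the idea of [1]. Related arguments, which move an optimal solution until it meets the input, appear in subspace approximation [3] and point cloud alignment [4].

On a circle, our identity is classical. An altitude of a triangle is the product of the two adjacent sides divided by the diameter of the circumcircle. This rule is usually traced to Brahmagupta; see [5, Lemma 1] for an equivalent form. What we add is the observation that this rule, stated with nearest and farthest distances, replaces both the log-Lipschitz analysis and the reduction to the plane.

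## 3. Paper Overview

Section 4 compares the two proofs, and Section 5 fixes notation. Section 6 presents two lemmas, the algorithm and the main theorem. Sections 7 and 8 derive the consequences for unknown matching and near-linear running time, and Section 9 concludes. The proofs of the two lemmas and the main theorem are together in Appendix A.

## 4. Our Contribution

**A short proof.** We prove [1, Theorem 6.5] at full strength as Theorem 6.3. The proof cites no earlier result and makes no assumption of general position. Table 1 shows what is removed.

| Task | Proof in [1] | This paper |
|---|---|---|
| Growth of one residual | Piecewise log-Lipschitz functions, two claims imported from [2], and a passage from chords to angles (Definition 5.3, Corollaries 6.1 and 6.2) | One identity, valid in every dimension |
| One move loses a factor of 4 | Reduction to the plane and two cases (Lemma 6.3) | The triangle inequality |
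| Repeating the move | A base case, three levels of nested cases, and a translation of $\mathrm{opt}$ between coordinate systems (Lemma 6.4) | A chain of nested spheres in the original coordinates |

*Table 1: The two proofs. Numbers in the middle column refer to [1].*

**Consequences.** For completeness, we recover the guarantees of [1] for (1), (2) and (3). These short deductions are essentially those of [1] and are not part of the simplification.

## 5. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb{S}^{d-1}$ for the unit sphere of $\mathbb{R}^d$. An $\arg\min$ is the set of all minimizers. Running times count arithmetic operations, comparisons and square roots.

**Definitions.** For $k\ge0$, a *$k$-sphere* consists of the points of a $(k+1)$-dimensional affine subspace at a fixed positive distance from a point of that subspace. It has two points if $k=0$ and is infinite otherwise. For a non-empty compact set $M$, put
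$$\mathrm{near}(x,M)=\min_{z\in M}\|x-z\|,\qquad \mathrm{far}(x,M)=\max_{z\in M}\|x-z\|.$$

The candidates of [1] make a few residuals vanish and, subject to this, minimize one more.

**Definition 5.1** (after [1, Definition 5.1]). A tuple $I=(i_1,\dots,i_m)$ of indices in $[n]$ is *admissible* if $1\le m\le d-1$, the indices are distinct, and the rows $a_{i_1},\dots,a_{i_m}$ are non-zero. For such a tuple, let
$$\mathrm{opt}(I)=\arg\min\big\{\,|f_{i_m}(x)| \;:\; x\in\mathbb{S}^{d-1},\ f_{i_1}(x)=\dots=f_{i_{m-1}}(x)=0\,\big\}.$$
This set is empty if no $x$ satisfies the constraints.

## 6. Regression with a Given Matching

Our first lemma expresses a residual through the set of its minimizers. The same formula holds whether the hyperplane cuts, touches or misses the sphere, and on both sides of the hyperplane.

**Lemma 6.1** (Product formula). *Let $\Sigma$ be a $k$-sphere with $k\ge1$, let $f$ be an affine function that is not constant on $\Sigma$, and let $M=\arg\min_\Sigma|f|$.*

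*(i) Either $M$ is a single point, or $M=\{x\in\Sigma: f(x)=0\}$ and this set is a $(k-1)$-sphere.*

*(ii) There are constants $\mu\ge0$ and $c>0$ such that for every $x\in\Sigma$,*
$$|f(x)|=\mu+c\cdot\mathrm{near}(x,M)\cdot\mathrm{far}(x,M).$$

*Proof.* See Appendix A.

If $x$ moves by at most $\mathrm{near}(x,M)$, then each of the two distances at most doubles. A move to the closest minimizer of any non-constant residual is therefore safe for all residuals. The next lemma corresponds to [1, Lemma 6.3].

**Lemma 6.2.** *Let $\Sigma\subseteq\mathbb{R}^d$ be a $k$-sphere with $k\ge1$, and let $x\in\Sigma$. Suppose that $J=\{i\in[n]: f_i\text{ is not constant on }\Sigma\}$ is non-empty. Then there are $j\in J$ and $y\in\arg\min_\Sigma|f_j|$ such that*
$$|f_i(y)|\le4\,|f_i(x)|\qquad\text{for every } i\in[n].$$

*Proof.* See Appendix A.

### 6.1 Computing the set opt

Let $I=(i_1,\dots,i_m)$ be admissible. If the system $f_{i_1}=\dots=f_{i_{m-1}}=0$ has no solution, then $\mathrm{opt}(I)$ is empty. Otherwise, write its solution set as $q+L$, where $L$ is a linear subspace and $q\perp L$. Since $m\le d-1$, we have $\dim L\ge2$. The set $\mathrm{opt}(I)$ is empty if $\|q\|>1$, and equals $\{q\}$ if $\|q\|=1$.

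If $\|q\|<1$, put $\rho=\sqrt{1-\|q\|^2}$. The feasible points are $q+\rho w$ for unit vectors $w\in L$, and
$$f_{i_m}(q+\rho w)=g^Tw+f_{i_m}(q),$$
where $g$ is the orthogonal projection of $\rho a_{i_m}$ onto $L$. If $g=0$, all these points are optimal. Otherwise, let $u=g/\|g\|$ and let $\tau$ be the point of $[-1,1]$ closest to $-f_{i_m}(q)/\|g\|$. Then
$$\mathrm{opt}(I)=\Big\{q+\rho\big(\tau u+\sqrt{1-\tau^2}\,v\big) : v\in L,\ v\perp u,\ \|v\|=1\Big\}.$$
This set is finite exactly when $|\tau|=1$ or $\dim L=2$.

Thus a finite $\mathrm{opt}(I)$ has at most two points. Using Gram–Schmidt orthogonalization, we can list them, or find one point of an infinite $\mathrm{opt}(I)$, in $O(d^3)$ time.

### 6.2 The candidate set

> **Algorithm 1:** Calc-x-candidates$(A,b)$, from [1]
>
> 1. If $A=0$, return a set containing one unit vector.
> 2. Set $X\leftarrow\emptyset$.
> 3. For every admissible tuple $I$, add to $X$ all of $\mathrm{opt}(I)$ if it is finite, and one arbitrary point of it otherwise.
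> 4. Return $X$.

**Overview of Algorithm 1.** This is Algorithm 2 of [1], read as it is in the proof given there: indices are enumerated in every order, and the subroutine for $\mathrm{opt}$ follows its output specification. (One branch of the printed subroutine returns the empty set where the specification asks for a point.) We omit the sign changes that make $b$ non-negative, since they do not affect $|f_i|$. Line 1 is added to cover the zero matrix.

The main theorem follows by applying Lemma 6.2 at most $d-1$ times.

**Theorem 6.3** ([1, Theorem 6.5]). *Let $A\in\mathbb{R}^{n\times d}$ and $b\in\mathbb{R}^n$, where $n\ge d-1\ge1$, and let $X\subseteq\mathbb{S}^{d-1}$ be any output of Algorithm 1. For each $x^*\in\mathbb{S}^{d-1}$, some $x'\in X$ satisfies*
$$|a_i^Tx'-b_i|\le4^{d-1}\,|a_i^Tx^*-b_i|\qquad\text{for every } i\in[n].$$
*Both $|X|$ and the time to compute $X$ are $n^{O(d)}$.*

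*Proof.* See Appendix A.

### 6.3 Generalization

As in [1, 2], a non-negative function $h$ of non-negative arguments is *$r$-log-Lipschitz* if it is non-decreasing in each argument and $h(cv)\le c^rh(v)$ for all $c\ge1$. Let $\mathrm{lip}:[0,\infty)\to[0,\infty)$ be $r$-log-Lipschitz and let $F:[0,\infty)^n\to[0,\infty)$ be $s$-log-Lipschitz, where $r,s>0$. Assume that both can be evaluated in polynomial time, and put
$$\mathrm{cost}(x)=F\big(\mathrm{lip}(|f_1(x)|),\dots,\mathrm{lip}(|f_n(x)|)\big).$$
The same set $X$ serves every cost of this form.

**Corollary 6.4** ([1, Theorem 6.8]). *A point of least cost in $X$ can be found in $n^{O(d)}$ time, and its cost is at most $4^{(d-1)rs}\,\mathrm{cost}(x^*)$ for every $x^*\in\mathbb{S}^{d-1}$.*

*Proof.* Take $x'$ from Theorem 6.3. Replacing $x^*$ by $x'$ multiplies each argument of $F$ by at most $4^{(d-1)r}$, and hence the cost by at most $4^{(d-1)rs}$. ∎

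Problems (1) and (2) have $r=s=1$, so the factor for both is $4^{d-1}$ for every $p>0$. The same holds for the M-estimator $\sum_i\min\{|f_i(x)|,T\}$ with $T>0$.

## 7. Handling Unknown Matching

For a permutation $\pi$ of $[n]$, put $\mathrm{cost}(x,\pi)=\sum_i\mathrm{lip}(|a_i^Tx-b_{\pi(i)}|)$. A candidate depends on at most $d-1$ rows, so it suffices to guess the labels of those rows.

**Corollary 7.1** ([1, Theorem 7.2]). *In $n^{O(d)}$ time one can find a unit vector $\tilde x$ and a permutation $\tilde\pi$ such that*
$$\mathrm{cost}(\tilde x,\tilde\pi)\le4^{(d-1)r}\,\mathrm{cost}(x^*,\pi^*)$$
*for every unit vector $x^*$ and every permutation $\pi^*$.*

*Proof.* See Appendix B.

Choosing $\mathrm{lip}(t)=t^p$ and taking $p$th roots gives the factor $4^{d-1}$ for (3).

## 8. Coreset for Linear Regression

For $p\ge1$, sampling the rows first makes the running time for (1) near-linear. We use the following result of Dasgupta et al., and only in this section.

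**Theorem 8.1** ([6, Theorems 4 and 5]). *Fix $d$, $p\in[1,\infty)$, $\eta\in(0,1/7)$ and $\gamma\in(0,1)$. Given $B\in\mathbb{R}^{n\times(d+1)}$, one can sample in $O(n\log n)$ time a diagonal matrix $S$ whose expected number of non-zero entries is at most a constant $N=N(d,p,\eta,\gamma)$. With probability at least $1-\gamma$,*
$$(1-\eta)\|By\|_p\le\|SBy\|_p\le(1+\eta)\|By\|_p\qquad\text{for all } y\in\mathbb{R}^{d+1}.$$

**Corollary 8.2.** *For fixed $d\ge2$, $p\in[1,\infty)$ and $\varepsilon,\delta\in(0,1)$, one can compute in $O(n\log n)$ time a unit vector that, with probability at least $1-\delta$, approximates (1) within a factor of $(1+\varepsilon)4^{d-1}$.*

*Proof.* See Appendix C.

## 9. Conclusion and Open Problems

The main theorem of [1] follows from a product formula and the triangle inequality.

For $d=2$, its factor is optimal for this candidate set. Take $a_1,a_2=(\cos\alpha,\pm\sin\alpha)^T$, $b_1=b_2=1$ and $x^*=(1,0)^T$. Then $X=\{a_1,a_2\}$, and either candidate multiplies one residual by $(1-\cos2\alpha)/(1-\cos\alpha)$, which tends to $4$ as $\alpha\to0$. We leave open whether the same candidates achieve a factor that is polynomial in $d$.

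## A. Regression with a Given Matching

**Proof of Lemma 6.1.** Both claims are unaffected by a similarity of the affine hull of $\Sigma$, and by multiplying $f$ by a non-zero scalar. We may therefore assume that $\Sigma=\mathbb{S}^k\subseteq\mathbb{R}^{k+1}$ and $f(x)=u^Tx-t$, with $\|u\|=1$ and $t\ge0$.

Let $\varphi=\arccos(\min\{t,1\})$. Write $x\in\Sigma$ as $x=u\cos\theta+w\sin\theta$, with $\theta\in[0,\pi]$ and a unit vector $w\perp u$. Then
$$|f(x)|=(t-\cos\varphi)+|\cos\theta-\cos\varphi|. \tag{4}$$
Indeed, the first term vanishes if $t\le1$, and for $t>1$ the right side is $(t-1)+(1-\cos\theta)$. Hence $|f|$ is least exactly when $\theta=\varphi$, that is,
$$M=\{u\cos\varphi+v\sin\varphi \;:\; v\perp u,\ \|v\|=1\}.$$
For $t\ge1$ this is the point $u$. For $t<1$ it is the zero set of $f$ on $\Sigma$ and is a $(k-1)$-sphere. This proves (i).

The squared distance from $x$ to the point of $M$ given by $v$ is
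$$2-2\cos\theta\cos\varphi-2\,(w^Tv)\sin\theta\sin\varphi.$$
It is smallest at $v=w$ and largest at $v=-w$, where it equals $2-2\cos(\theta\mp\varphi)=4\sin^2\frac{\theta\mp\varphi}{2}$. Therefore
$$\mathrm{near}(x,M)\cdot\mathrm{far}(x,M)=4\left|\sin\tfrac{\theta-\varphi}{2}\,\sin\tfrac{\theta+\varphi}{2}\right|=2\,|\cos\theta-\cos\varphi|.$$
Substituting this into (4) proves (ii). ∎

**Proof of Lemma 6.2.** For $i\in J$, let $M_i=\arg\min_\Sigma|f_i|$. Let $y$ be a point of the compact set $\bigcup_{i\in J}M_i$ closest to $x$, say $y\in M_j$. For every $i\in J$ and $z\in M_i$,
$$\|y-z\|\le\|y-x\|+\|x-z\|\le2\,\|x-z\|.$$
Taking the minimum and the maximum over $z$ gives $\mathrm{near}(y,M_i)\le2\,\mathrm{near}(x,M_i)$ and $\mathrm{far}(y,M_i)\le2\,\mathrm{far}(x,M_i)$. By Lemma 6.1(ii), $|f_i(y)|\le4|f_i(x)|$. For $i\notin J$ we have $f_i(y)=f_i(x)$. ∎

**Proof of Theorem 6.3.** If $A=0$, all residuals are constant and the claim is trivial. Otherwise, start with $\Sigma_0=\mathbb{S}^{d-1}$ and $x_0=x^*$. As long as $\Sigma_k$ is infinite and some residual is not constant on it, apply Lemma 6.2 to $\Sigma_k$ and $x_k$. This gives an index $i_{k+1}$ and a point
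$$x_{k+1}\in\Sigma_{k+1}:=\arg\min_{\Sigma_k}|f_{i_{k+1}}|.$$
By Lemma 6.1(i) and induction, each $\Sigma_k$ is either a single point or a $(d-1-k)$-sphere equal to
$$\{x\in\mathbb{S}^{d-1}: f_{i_1}(x)=\dots=f_{i_k}(x)=0\}. \tag{5}$$
So the process is well defined and stops after $m\le d-1$ steps. Also $m\ge1$, because $A\ne0$. Each step loses a factor of at most $4$, so
$$|f_i(x_m)|\le4^{d-1}|f_i(x^*)|\qquad\text{for every } i\in[n].$$

The sets $\Sigma_0,\dots,\Sigma_{m-1}$ are infinite, so they have the form (5). The tuple $I=(i_1,\dots,i_m)$ is admissible, because $f_{i_{k+1}}$ is not constant on $\Sigma_k$, while the residuals of zero rows and of earlier indices are. By (5) for $k=m-1$, we have $\Sigma_m=\mathrm{opt}(I)$. If this set is finite, then $x'=x_m$ lies in $X$. If it is infinite, the process stopped because every residual is constant on it. The point $x'\in\Sigma_m$ chosen by the algorithm then has the same residuals as $x_m$.

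Finally, there are at most $(d-1)n^{d-1}$ admissible tuples. By Section 6.1, each contributes at most two points and takes $O(d^3)$ time. Since $d\le n+1$, the size and the running time are $n^{O(d)}$. ∎

## B. Handling Unknown Matching

**Proof of Corollary 7.1.** We follow Algorithm 3 of [1]. Run Algorithm 1 on the $n^2$ pairs $(a_i,b_\ell)$, using only tuples in which no $i$ and no $\ell$ is repeated, and call the output $\tilde X$. For each $x\in\tilde X$, find a permutation that minimizes $\mathrm{cost}(x,\cdot)$. This is an assignment problem, which the Hungarian method solves in $O(n^3)$ time. Return the best pair found. The total time is $n^{O(d)}$.

For every $\pi^*$, the set $\tilde X$ contains an output of Algorithm 1 on $(A,b_{\pi^*})$. By Corollary 6.4 with $s=1$, some $x'\in\tilde X$ satisfies $\mathrm{cost}(x',\pi^*)\le4^{(d-1)r}\,\mathrm{cost}(x^*,\pi^*)$. The returned pair costs no more than $(x',\pi^*)$. ∎

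## C. Coreset for Linear Regression

**Proof of Corollary 8.2.** Apply Theorem 8.1 to $B=(A\mid b)$ with $\eta=\varepsilon/8$ and $\gamma=\delta/2$. If $S$ has more than $2N/\delta$ non-zero entries, return any unit vector. By Markov's inequality, this happens with probability at most $\delta/2$.

Otherwise, apply Corollary 6.4 to the constantly many sampled rows of $(SA,Sb)$, padded with zero rows if there are fewer than $d-1$, and return the resulting $x'$. With probability at least $1-\delta$, we reach this step and the bounds of Theorem 8.1 hold. In that event, every unit vector $x^*$ satisfies
$$\|Ax'-b\|_p\le\frac{\|S(Ax'-b)\|_p}{1-\eta}\le\frac{4^{d-1}\|S(Ax^*-b)\|_p}{1-\eta}\le\frac{1+\eta}{1-\eta}\,4^{d-1}\|Ax^*-b\|_p,$$
and $(1+\eta)/(1-\eta)\le1+\varepsilon$. ∎
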